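# A Five-Interval Proof of the Convex Hull Description for Hybrid System Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Im and Atamtürk described the convex hull of the single-period, two-mode hybrid control problem in its original variables, using linear feasibility cuts and a nonlinear cut. We give a short proof of this description. A fractional point lies in the hull exactly when five intervals on the real line have a common point. The cuts state that seven of the ten pairs of intervals meet, and the other three pairs then meet automatically. No projection problem is solved, and the validity and sufficiency of both classes of cuts follow together. The same argument gives the multi-dimensional and multi-mode cuts.

**Index Terms:** Hybrid system control, convex hull, disjunctive programming, perspective cuts, Helly's theorem.

## I. Introduction

Model predictive control of a hybrid system chooses a discrete mode and a continuous input for each period of a finite horizon. With linear dynamics and convex quadratic costs, this hybrid control problem (HCP) is the mixed-integer quadratic program

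$$
\begin{aligned}
\min\ &\sum_{t=1}^{n+1}x_t^\top Q_tx_t+\sum_{t=1}^{n}\left(y_t^\top R_ty_t+z_t^\top S_tz_t\right)\\
\text{s.t. }&x_{t+1}=A_tx_t+B_ty_t+C_tz_t+f_t, &&t\in[n],\\
&G_tz_t\le y_t\le H_tz_t,\quad \mathbf 1^\top z_t\le1,\quad z_t\in\{0,1\}^{d_z}, &&t\in[n],\\
&\ell_t\le x_t\le u_t, &&t\in[n+1].
\end{aligned}\tag{1}
$$

Here $x_t$, $y_t$ and $z_t$ are the state, the control and the mode indicator. Branch-and-bound methods for (1) depend on tight convex relaxations. Lee, Im and Atamtürk [1] obtain such relaxations by convexifying one period at a time. Their main result is the convex hull of a single period with a scalar state and two modes, written without auxiliary variables. It is the combination of Propositions 1 and 4 and Corollary 5 of [1].

Their proof writes a point as a mixture of the two modes, which leaves one free parameter. Removing that parameter takes three further stages:

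1. The cost is minimized over the parameter, subject to four lower and four upper bounds. Eight conditions are extracted for this problem to be feasible.
2. The validity of these conditions is established one at a time [1, Appendix A].
3. The minimization is solved in three cases, with an analysis of which bounds can be active [1, Appendix B].

*Contributions.* We keep the standard mixture step, which we prove in full, and replace the three stages by one observation. The cost constraint confines the parameter to an interval, just as each state bound does. The question is then whether five intervals intersect, and this can be checked pair by pair. The proof covers degenerate data, including an infeasible mode and zero dynamics or cost coefficients. It also extends to any convex state cost.

Section II discusses related work. Section III proves the hull description and then treats vector variables, several modes and several periods. Section IV concludes.

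## II. Literature review

Extended formulations for the convex hull of a union are due to Balas [2] for polyhedra and to Ceria and Soares [3] for convex sets. They are applied to switched and piecewise affine control in [4], [5]. The first step of our proof is this construction, specialized as in [1, Proposition 1]. An extended hull for multi-period problems without state bounds is given in [6].

Descriptions in the original space require more structure. When one term of the disjunction fixes the continuous variables, the hull is the perspective reformulation [7]–[9]. Monotone on/off constraints over boxes are treated in [10], [11]. Vielma [12] unifies many such results through the Cayley embedding and gives a support-function criterion for a hull to be an intersection of simpler hulls. We use none of these results.

Our only tool is the one-dimensional case of Helly's theorem [13], which is the geometric form of Fourier–Motzkin elimination of one variable. Eliminating variables from a two-term disjunction is a familiar technique; see, e.g., [14]. It is also how the linear cuts arise in [1]. The step added here is to place the nonlinear cost in the same family of intervals as the bounds. The cuts for the quadratic problems below are those of [1], and we know of no other proof of its hull description.

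## III. Convex hull of the single-period HCP

Sums and multiples of sets are taken in the Minkowski sense. We use the following fact.

> **(H)** If finitely many closed intervals, at least one of them bounded, meet pairwise, then they have a common point.

Indeed, no left endpoint exceeds any right endpoint, so the largest left endpoint lies in every interval.

### A. One-dimensional variables

Let $Z$ be the set of points $(x_1,x_2,y,z,w)\in\mathbb R^5$ satisfying

$$
\begin{gathered}
w\ge qx_2^2+ry^2+sz,\qquad x_2=ax_1+by+cz+f,\\
gz\le y\le hz,\qquad \ell_t\le x_t\le u_t\ \ (t=1,2),\qquad z\in\{0,1\},
\end{gathered}\tag{2}
$$

where $q,r\ge0$ and $\ell_t\le u_t$. The data are otherwise arbitrary real numbers. Let $\bar Z$ be the convex relaxation with $0\le z\le1$. Put

$$
\xi=ax_1+f,\qquad I=a[\ell_1,u_1]+f=[\ell_a,u_a],\qquad J=[\ell_2,u_2].
$$

Thus $\xi\in I$ and $x_2\in J$ throughout $\bar Z$. The *feasibility cuts* are

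$$
\begin{aligned}
0&\in(1-z)(J-I), &\qquad x_2&\in(1-z)I+zJ,\\
\xi&\in zI+(1-z)J, & x_2-\xi&\in z(J-I).
\end{aligned}\tag{3}
$$

Each inclusion is a pair of linear inequalities, listed in Table I. The first pair forces $z=1$ if $I\cap J=\emptyset$ and is vacuous otherwise. This is the alternative in [1, Proposition 4].

**Table I.** The feasibility cuts as inequalities.

| Inequalities | Labels in [1] |
|---|---|
| $(1-z)(\ell_2-u_a)\le 0\le(1-z)(u_2-\ell_a)$ | (b), (a) |
| $(1-z)\ell_a+z\ell_2\le x_2\le(1-z)u_a+zu_2$ | (c), (d) |
| $z\ell_a+(1-z)\ell_2\le \xi\le zu_a+(1-z)u_2$ | (e), (f) |
| $z(\ell_2-u_a)\le by+cz\le z(u_2-\ell_a)$ | (h), (g) |

For $0<z<1$, the *nonlinear cut* is

$$
w\ge qx_2^2+\frac{ry^2}{z}+sz+q\,\frac{1-z}{z}\Big((L-x_2)_+^2+(x_2-U)_+^2\Big),\tag{4}
$$

where

$$
L=\max\Big\{\ell_a,\frac{\xi-zu_a}{1-z}\Big\},\qquad U=\min\Big\{u_a,\frac{\xi-z\ell_a}{1-z}\Big\}.
$$

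**Theorem 1** (Lee, Im and Atamtürk). *The convex hull of $Z$ consists of the points of $\bar Z$ that satisfy (3) and, when $0<z<1$, also (4).*

*Proof.* Since $\operatorname{conv}(Z)\subseteq\bar Z$, fix $P=(x_1,x_2,y,z,w)\in\bar Z$. If $z\in\{0,1\}$, then $P\in Z$, and (3) holds because $\xi\in I$, $x_2\in J$, and $x_2=\xi$ when $z=0$. So let $0<z<1$, and define

$$
I'=\frac{\xi-zI}{1-z},\qquad J'=\frac{x_2-zJ}{1-z},
$$

$$
W=\Big\{\sigma\in\mathbb R:\ w\ge qx_2^2+\frac{ry^2}{z}+sz+q\,\frac{1-z}{z}(\sigma-x_2)^2\Big\}.
$$

Note that $\xi\in I\cap I'=[L,U]$ and $x_2\in J\cap J'$. The set $W$ is empty or is a closed interval centered at $x_2$, possibly all of $\mathbb R$.

*Step 1: $P\in\operatorname{conv}(Z)$ if and only if $I,I',J,J',W$ have a common point.*

Each mode of $Z$ is convex. Hence $P\in\operatorname{conv}(Z)$ if and only if $P=(1-z)P^0+zP^1$ for two points of $Z$ of the form

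$$
P^0=(p,\sigma,0,0,w^0),\qquad P^1=(p',\sigma',y/z,1,w^1),\qquad \sigma=ap+f.
$$

The choice of $p$ determines $p'=(x_1-(1-z)p)/z$ and $\sigma'=(x_2-(1-z)\sigma)/z$. The point $P^1$ satisfies the control bounds because $P$ does, and it satisfies the dynamics because $P$ and $P^0$ do. Three requirements remain.

- The bounds on $\sigma$ and $\sigma'$ say that $\sigma\in J\cap J'$.
- If $a\ne0$, the bounds on $p$ and $p'$ say that $\sigma\in I\cap I'$, by the bijection $p\mapsto ap+f$. If $a=0$, then $I=I'=\{f\}$, and $p=p'=x_1$ satisfies these bounds.
- Suitable $w^0,w^1$ exist if and only if $w\ge q\big((1-z)\sigma^2+z\sigma'^2\big)+ry^2/z+sz$. This says that $\sigma\in W$, by the variance identity

$$
(1-z)\sigma^2+z\sigma'^2=x_2^2+\frac{1-z}{z}(\sigma-x_2)^2.\tag{5}
$$

*Step 2: The five intervals have a common point if and only if the cuts hold.*

By the definitions of $I'$ and $J'$, the four inclusions (3) say, in order, that

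$$
I\cap J,\qquad I\cap J',\qquad I'\cap J,\qquad I'\cap J'
$$

are nonempty. The last factor in (4) is the squared distance from $x_2$ to $[L,U]$, so (4) says that $I\cap I'\cap W$ is nonempty. A common point therefore gives all the cuts.

Conversely, suppose the cuts hold. Four of the ten pairs meet by (3). The three pairs among $I,I',W$ meet by (4). In particular $W$ is nonempty and contains its center $x_2$, so the three pairs among $J,J',W$ meet at $x_2$. Now (H) gives a common point. ∎

**Remark 2.** The argument applies when $qx_2^2$ is replaced by $\varphi(x_2)$ for any convex $\varphi:\mathbb R\to\mathbb R$. In that case $W$ is the set of $\sigma$ with

$$
w\ge(1-z)\varphi(\sigma)+z\varphi(\sigma')+ry^2/z+sz.
$$

If nonempty, this set is a closed interval, and it contains $x_2$ by Jensen's inequality. The hull is therefore given by the same feasibility cuts, together with this inequality evaluated at the point $\sigma\in[L,U]$ nearest to $x_2$.

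The linear *gradient cuts* used for computation in [1] follow from the theorem. Write $\chi=(x_1,x_2,y,z)$, and let $\mu(\chi)$ be the right-hand side of (4).

**Corollary 3.** *Let $\bar\chi$ satisfy (3) and the linear constraints of $\bar Z$, with $0<\bar z<1$. Obtain $\nu$ from $\mu$ by keeping, in each of $L$ and $U$, one term that is active at $\bar\chi$. Then*

$$
w\ge\nu(\bar\chi)+\nabla\nu(\bar\chi)^\top(\chi-\bar\chi)
$$

*is valid for $Z$.*

*Proof.* For $0<z<1$, the function $\nu$ is differentiable and $\nu\le\mu$, with equality at $\bar\chi$. By Theorem 1, $(\bar\chi,\nu(\bar\chi))\in\operatorname{conv}(Z)$. For $(\chi,w)\in Z$ and $0<\varepsilon<1$, applying (4) to a convex combination of these two points gives

$$
(1-\varepsilon)\nu(\bar\chi)+\varepsilon w\ge\nu\big(\bar\chi+\varepsilon(\chi-\bar\chi)\big).
$$

Subtract $\nu(\bar\chi)$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. ∎

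### B. Multi-dimensional state, control and indicator variables

Following the two-way disjunction of [1, formulation (13)], divide the modes into two groups, each with its own block of controls. Let $\eta_k$ collect the controls and indicators of group $k\in\{0,1\}$, and let $\lambda$ be the sum of the indicators in group 1. Keeping only $\lambda$ binary gives a set $X$ of the form

$$
\begin{gathered}
w\ge x_2^\top Qx_2+\eta_0^\top R_0\eta_0+\eta_1^\top R_1\eta_1,\\
x_2=Ax_1+f+B_0\eta_0+B_1\eta_1,\qquad \ell_t\le x_t\le u_t\ \ (t=1,2),\\
\eta_0\in(1-\lambda)Y_0,\qquad \eta_1\in\lambda Y_1,\qquad \lambda\in\{0,1\}.
\end{gathered}\tag{6}
$$

Here $Y_0,Y_1$ are nonempty polytopes, $Q=\operatorname{diag}(q_i)\succeq0$, and $R_0,R_1\succeq0$. The two-mode problem with vector states and controls is the case $Y_0=\{0\}$. Let $\bar X$ be the convex relaxation with $0\le\lambda\le1$.

Put $v_k=B_k\eta_k$ and $J=[\ell_2,u_2]$, and let $I$ be the smallest box containing $A[\ell_1,u_1]+f$. The feasibility cuts (A)–(H) of [1] are

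$$
\begin{aligned}
v_0&\in(1-\lambda)(J-I), &\qquad x_2-v_0&\in(1-\lambda)I+\lambda J,\\
x_2-v_1&\in\lambda I+(1-\lambda)J, & v_1&\in\lambda(J-I).
\end{aligned}\tag{7}
$$

For $0<\lambda<1$, define the boxes

$$
I_0=I+\frac{v_0}{1-\lambda},\qquad I_1=\frac{x_2-v_1-\lambda I}{1-\lambda},\qquad J'=\frac{x_2-\lambda J}{1-\lambda}.
$$

On $\bar X$, both $I_0$ and $I_1$ contain $Ax_1+f+v_0/(1-\lambda)$. Let $\delta_i$ be the distance from $x_{2,i}$ to the $i$th coordinate interval of $I_0\cap I_1$. The nonlinear cut, whose pieces are listed in [1, Table II], is

$$
w\ge x_2^\top Qx_2+\frac{\eta_0^\top R_0\eta_0}{1-\lambda}+\frac{\eta_1^\top R_1\eta_1}{\lambda}+\frac{1-\lambda}{\lambda}\sum_iq_i\delta_i^2.\tag{8}
$$

**Proposition 4.** *For every $A$, the points of $\operatorname{conv}(X)$ satisfy (7) and, when $0<\lambda<1$, also (8). If $A$ is diagonal, these cuts and the constraints of $\bar X$ describe $\operatorname{conv}(X)$.*

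*Proof.* Fix $P\in\bar X$. If $\lambda\in\{0,1\}$, then $P\in X$ and $v_{1-\lambda}=0$. In this case (7) follows from $x_2\in J$ and $x_2-v_0-v_1\in I$. Now let $0<\lambda<1$. Then (7) says that each of $I_0,I_1$ meets each of $J,J'$.

Suppose $P=(1-\lambda)P^0+\lambda P^1$, where $P^k\in X$ has binary variable equal to $k$. The blocks of $P^0$ and $P^1$ must be $(\eta_0/(1-\lambda),0)$ and $(0,\eta_1/\lambda)$. The dynamics and state bounds of the two points place the next state $\sigma$ of $P^0$ in $I_0\cap I_1\cap J\cap J'$, which gives (7). By (5), their weighted cost is the right-hand side of (8) with $|\sigma_i-x_{2,i}|$ in place of $\delta_i$. Since $|\sigma_i-x_{2,i}|\ge\delta_i$, inequality (8) follows.

Conversely, assume (7). In coordinate $i$, take $[x_{2,i}-\delta_i,\,x_{2,i}+\delta_i]$ as the fifth interval. The count of pairs in Step 2 gives, for any $A$, a point

$$
\sigma\in I_0\cap I_1\cap J\cap J'\quad\text{with}\quad|\sigma_i-x_{2,i}|\le\delta_i\ \text{ for all }i.
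$$

If $A$ is diagonal, solve $Ap+f+v_0/(1-\lambda)=\sigma$ coordinatewise, taking $p_i=x_{1,i}$ when $A_{ii}=0$. Give $P^0$ the states $(p,\sigma)$, and determine the states of $P^1$ from $P=(1-\lambda)P^0+\lambda P^1$. As in Step 1, both points satisfy the linear constraints of (6). Under (8), their weighted cost is at most $w$, so $P\in\operatorname{conv}(X)$. ∎

In particular, the description is exact for a scalar state and a control of any dimension.

### C. Multi-period HCP

Suppose the matrices $Q_t$ in (1) are diagonal, and introduce an epigraph variable

$$
w_t\ge x_{t+1}^\top Q_{t+1}x_{t+1}+y_t^\top R_ty_t+z_t^\top S_tz_t
$$

for each period. Every feasible trajectory restricts to a feasible point of each single-period set, so the cuts above can be imposed in every period. As in [1], this strengthens the relaxation of (1) but is not claimed to give its convex hull.

## IV. Conclusion

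The feasibility cuts and the nonlinear cut of [1] are intersection conditions on one family of five intervals. Four intervals come from the state bounds of the two modes, and the fifth comes from the cost. Whenever the cost interval is nonempty, it shares the point $x_2$ with the two intervals that bound the next state. This explains why those bounds are absent from the nonlinear cut and why no further cuts are needed.

## References

[1] J. Lee, H. Im, and A. Atamtürk, "Strong formulations for hybrid system control," arXiv:2412.11541, 2024.

[2] E. Balas, "Disjunctive programming," *Ann. Discrete Math.*, vol. 5, pp. 3–51, 1979.

[3] S. Ceria and J. Soares, "Convex programming for disjunctive convex optimization," *Math. Program.*, vol. 86, pp. 595–614, 1999.

[4] N. Moehle and S. Boyd, "A perspective-based convex relaxation for switched-affine optimal control," *Syst. Control Lett.*, vol. 86, pp. 34–40, 2015.

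[5] T. Marcucci and R. Tedrake, "Mixed-integer formulations for optimal control of piecewise-affine systems," in *Proc. Hybrid Systems: Computation and Control*, 2019.

[6] J. Lee, A. Gómez, and A. Atamtürk, "Convexification of multi-period quadratic programs with indicators," arXiv:2412.17178, 2024.

[7] A. Frangioni and C. Gentile, "Perspective cuts for a class of convex 0–1 mixed integer programs," *Math. Program.*, vol. 106, pp. 225–236, 2006.

[8] M. S. Aktürk, A. Atamtürk, and S. Gürel, "A strong conic quadratic reformulation for machine-job assignment with controllable processing times," *Oper. Res. Lett.*, vol. 37, pp. 187–191, 2009.

[9] O. Günlük and J. Linderoth, "Perspective reformulations of mixed integer nonlinear programs with indicator variables," *Math. Program.*, vol. 124, pp. 183–205, 2010.

[10] H. Hijazi, P. Bonami, G. Cornuéjols, and A. Ouorou, "Mixed-integer nonlinear programs featuring 'on/off' constraints," *Comput. Optim. Appl.*, vol. 52, pp. 537–558, 2012.

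[11] P. Bonami, A. Lodi, A. Tramontani, and S. Wiese, "On mathematical programming with indicator constraints," *Math. Program.*, vol. 151, pp. 191–223, 2015.

[12] J. P. Vielma, "Small and strong formulations for unions of convex sets from the Cayley embedding," *Math. Program.*, vol. 177, pp. 21–53, 2019.

[13] E. Helly, "Über Mengen konvexer Körper mit gemeinschaftlichen Punkten," *Jahresber. Deutsch. Math.-Verein.*, vol. 32, pp. 175–176, 1923.

[14] J. Kronqvist, R. Misener, and C. Tsay, "P-split formulations: A class of intermediate formulations between big-M and convex hull for disjunctive constraints," arXiv:2202.05198, 2022.
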